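\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\m}{\mathbf m}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}

\title{Second-best Beam-Alignment Bounds\\ via Pathwise Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A millimeter-wave link must identify a good beam pair from a limited number of noisy power measurements. For a Bayesian model of this task, Hussain and Michelusi bounded the optimal Q-function from above and below, and showed that both bounds are largest when the beam pair with the \emph{second-best} preference is scanned. In this paper, a simpler proof of their full theorem is given. Under a reference measure, a scan multiplies one posterior weight by an independent Pareto variable. The upper bound is then the mean of a product, the lower bound is a telescoping sum, and the choice of the second-best beam pair follows from the inequality between the arithmetic and geometric means. The same proof gives a sharper lower bound, and shows that the second-best policy itself meets it.
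\end{abstract}

\begin{IEEEkeywords}
Millimeter-wave, beam-alignment, Markov decision process, change of measure
\end{IEEEkeywords}

\section{Introduction}
Millimeter-wave links obtain their range from highly directional beams, which must be pointed correctly before data can flow. Every slot spent on pointing is lost to communication, so the order in which beams are scanned matters.

Interactive scanning with error-free feedback is optimized in \cite{TWC}. For noisy feedback, a bandit scheme is developed in \cite{Hashemi}, and a posterior matching scheme in \cite{Chiu}. In \cite{HM}, Hussain and Michelusi cast the problem as a Markov decision process (MDP) and propose to scan the second most likely beam pair. Their main theorem supports this rule by showing that it maximizes both an upper and a lower bound on the Q-function. It is proved by carrying each bound through a backward induction, with a separate lemma that compares the two leading beams through the monotonicity of a ratio of exponentials. We know of no other proof.

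Rules that sample the runner-up also appear in search theory. An optimal fixed-horizon policy is found in \cite{Castanon} when the two observation densities are reflections of each other. In \cite{CohenZhao}, sampling the first or the second ranked cell, depending on the divergences, is shown to be asymptotically optimal for sequential search. For Brownian observations over a fixed horizon, both choices are proved optimal in \cite{Doerks}. \emph{These results do not cover the model of \cite{HM}, whose horizon is fixed and whose exponential densities have no such symmetry.}

In this paper, we prove the theorem of \cite{HM} by following the two largest posterior weights along a sample path. We use the classical reference measure of filtering theory \cite{Elliott}; a related change of measure is used in \cite{Doerks}. Both bounds then come from one observation: a scan that multiplies one weight by $R$ changes each ranked weight by a factor between $1$ and $R$. The comparison of the two leading beams reduces to one use of the arithmetic--geometric mean (AM--GM) inequality. No result of \cite{HM} is assumed.

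Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:prob} states the theorem and compares the two proofs. Sec.~\ref{sec:num} evaluates the bounds on an example, and Sec.~\ref{sec:conc} concludes. The theorem is proved in the Appendix.

\section{System Model}
\label{sec:model}
We recall the parts of the model of \cite{HM} that enter the theorem. The beam pairs are indexed by a finite set $\I$ with $|\I|\geq2$. Exactly one of them, with unknown index $X$, is aligned with the channel.

\noindent\textbf{Beam-Alignment:} In slot $k\in\{0,\dots,L-1\}$, the base station scans an index $A_k\in\I$ and is told the normalized received power $Y_k\geq0$. Given $X$, $A_k$ and the past, $Y_k$ has density $\nu e^{-\nu y}$ if $A_k=X$ and $e^{-y}$ otherwise. The constant $\nu\in(0,1)$ is set by the antenna gains and the signal-to-noise ratio. The log-likelihood ratio of the two densities is
\begin{equation}
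J(y)\triangleq(1-\nu)y+\ln\nu .
\end{equation}

\noindent\textbf{Data communication:} After $L$ scans, one index $A_{\mathrm d}$ is chosen to carry data. The objective is to maximize the alignment probability $\prob(A_{\mathrm d}=X)$.

\section{Problem Formulation and Solution}
\label{sec:prob}
A \emph{preference} vector $\m\in\mathbb R^{|\I|}$ represents the belief
\begin{equation}
b[x]=\frac{e^{m[x]}}{Z(\m)},\qquad Z(\m)\triangleq\sum_{l\in\I}e^{m[l]} .
\end{equation}
We call $e^{m[x]}$ the \emph{weight} of $x$, and write $x_{[1]},x_{[2]},\dots$ for the indices in decreasing order of weight, with ties broken in any fixed way. By Bayes' rule, a scan multiplies the weight of the scanned index by the likelihood ratio. Thus, with $\boldsymbol\delta[a]$ the $a$th unit vector,
\begin{equation}
\label{eq:update}
\m_{k+1}=\m_k+J(Y_k)\boldsymbol\delta[A_k].
\end{equation}

\subsection{MDP Formulation}
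\noindent\textbf{States and actions:} the preference vectors $\m$ and the indices $a\in\I$, respectively.

\noindent\textbf{Transitions:} action $a$ moves $\m$ to $\m'=\m+J(y)\boldsymbol\delta[a]$, where $y$ has density
\begin{equation}
\label{eq:pdf}
f(y|\m,a)=b[a]\nu e^{-\nu y}+(1-b[a])e^{-y}.
\end{equation}

\noindent\textbf{Reward:} the belief $b[A_{\mathrm d}]$, collected at time $L$ only.

\subsection{Value Function}
The optimal value function and the Q-function are defined by $V_L^*(\m)=\max_x b[x]$ and, for $k<L$,
\begin{align}
\label{eq:bellman}
q_k(\m,a)&=\int_0^\infty V_{k+1}^*(\m')f(y|\m,a)\,\mathrm dy,\\
V_k^*(\m)&=\max_{a\in\I}q_k(\m,a).
\end{align}

Fix $k<L$, $\m$ and $a$. The \emph{reference process} runs the update \eqref{eq:update} from $\m_k=\m$ as if every scan were mis-aligned, that is, with $Y_k,\dots,Y_{L-1}$ i.i.d.\ of density $e^{-y}$. Its first action is $A_k=a$, and its later actions $A_t=\mu_t(\m_t)$ are given by a measurable policy $\mu$. In slot $t$, the scanned weight is multiplied by $R_t\triangleq e^{J(Y_t)}$, and these factors are i.i.d.\ whatever the policy. \emph{All expectations below refer to this process.}

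\begin{lemma}
\label{lem:ref}
Let $F_t$ be the largest weight at time $t$. Then
\begin{equation}
Z(\m)\,q_k(\m,a)=\max_\mu\E[F_L].
\end{equation}
\end{lemma}
\begin{proof}
Since $\nu e^{-\nu y}=e^{J(y)}e^{-y}$, the density \eqref{eq:pdf} equals $e^{-y}Z(\m')/Z(\m)$. Hence \eqref{eq:bellman} reads
\begin{equation*}
Z(\m_t)q_t(\m_t,A_t)=\E\bigl[Z(\m_{t+1})V^*_{t+1}(\m_{t+1})\,\big|\,\m_t\bigr].
\end{equation*}
Chain these identities for $t=k,\dots,L-1$, using $V_t^*(\m_t)\geq q_t(\m_t,A_t)$ between them and $Z(\m_L)V_L^*(\m_L)=F_L$ at the end. This gives $Z(\m)q_k(\m,a)\geq\E[F_L]$, with equality when each $\mu_t$ selects a maximizer of $q_t$.
\end{proof}

To state the theorem, let $p\triangleq1/(1-\nu)$, so that $1-p=-\nu p<0$, and define
\begin{align}
h&\triangleq\nu^{p-1}-\nu^{p},\qquad
g\triangleq\nu^{p}\Bigl[\frac1{1+\nu}-p\ln\nu\Bigr],\\
c(\m)&\triangleq\exp\Bigl\{p\min_{x\neq x'}\bigl(m[x]-\nu m[x']\bigr)\Bigr\}.
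\end{align}
Clearly $h,g>0$. With $u=e^{m[a]}$ the scanned weight and $s=\max_{x\neq a}e^{m[x]}$ that of its strongest rival, define
\begin{equation}
\label{eq:xi}
\xi(a;\m)\triangleq
\begin{cases}
u,& s<\nu u,\\
s+h\,u^ps^{1-p},&\text{otherwise.}
\end{cases}
\end{equation}
Here $\xi$, $h$ and $g$ are the quantities of \cite[(22)--(24)]{HM}, written with powers in place of exponentials.

\begin{theorem}[{\cite[Theorem 1]{HM}}]
\label{thm}
For all $0\leq k<L$, $\m\in\mathbb R^{|\I|}$ and $a\in\I$, we have $q_k^{LB}(\m,a)\leq q_k(\m,a)\leq q_k^{UB}(\m,a)$, where
\begin{align}
\label{eq:LB}
q_k^{LB}(\m,a)&\triangleq\frac{1}{Z(\m)}\Bigl[\xi(a;\m)+c(\m)\,h\,\frac{g-g^{L-k}}{1-g}\Bigr],\\
\label{eq:UB}
q_k^{UB}(\m,a)&\triangleq\frac{(1+h)^{L-k-1}}{Z(\m)}\,\xi(a;\m).
\end{align}
Both bounds are maximized over $a$ by the second-best index $x_{[2]}$, uniquely up to ties in preference. Consequently,
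\begin{equation}
\label{eq:V}
q_k^{LB}(\m,x_{[2]})\leq V_k^*(\m)\leq q_k^{UB}(\m,x_{[2]}).
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The proof gives two further facts. First, $c(\m)$ in \eqref{eq:LB} can be replaced by
\begin{equation}
\label{eq:D}
D(\m)\triangleq\exp\bigl\{p\bigl(m[x_{[2]}]-\nu m[x_{[1]}]\bigr)\bigr\}\geq c(\m),
\end{equation}
which involves the second-best preference where $c(\m)$ involves the worst. Second, this sharper bound, taken at $a=x_{[2]}$, holds for the second-best policy itself. Indeed, the Appendix bounds $\E[F_L]$ for that policy, and the computation in Lemma~\ref{lem:ref}, applied to the value of a fixed policy, shows that its alignment probability is $\E[F_L]/Z(\m)$.

Some ingredients are shared with \cite{HM}: the density identity in Lemma~\ref{lem:ref} is \cite[(27)]{HM}, the two integrals behind $\xi$ and $g$ occur there, and our \eqref{eq:Dstep} is an analogue for $D$ of the estimate \cite[(30)]{HM} for $c$. The simplification lies in two places. The two inductions on the formulas \eqref{eq:LB} and \eqref{eq:UB} become the product \eqref{eq:prod} and the sum \eqref{eq:sum}, neither of which requires knowing the maximizer of $\xi$. Moreover, to find that maximizer, \cite[Lemma 2]{HM} separates two ranges of $\Delta=m[x_{[1]}]-m[x_{[2]}]$, uses the monotonicity of
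\begin{equation*}
\Delta\mapsto\frac{e^{\Delta}-1}{e^{p\Delta}-e^{-\nu p\Delta}}
\end{equation*}
(stated there without proof), and evaluates this function at an endpoint. All of this is replaced by the single line \eqref{eq:amgm}.

\section{Numerical Results}
\label{sec:num}
As an illustration, take $\nu=1/2$, so that $p=2$, $h=1/4$ and $g\approx0.513$, and take the weights $(0.5,0.4,0.1)$. The three actions have $\xi=0.55625$, $0.58$ and $0.505$, respectively, while $c(\m)=0.02$ and $D(\m)=0.32$. Table~\ref{tab} lists the resulting bounds on $V_k^*(\m)$. The unlikely third beam keeps the original lower bound almost flat in the horizon, whereas the sharper one registers the benefit of further scans.

\begin{table}[h]
\centering
\caption{Bounds on $V_k^*(\m)$, rounded to three decimals.}
\label{tab}
\begin{tabular}{cccc}
\toprule
$L-k$ & Lower, with $c$ & Lower, with $D$ & Upper\\
\midrule
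1 & 0.580 & 0.580 & 0.580\\
2 & 0.583 & 0.621 & 0.725\\
3 & 0.584 & 0.642 & 0.906\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conc}
We have derived the second-best beam-alignment theorem of \cite{HM} by averaging elementary pathwise inequalities for the two largest posterior weights. The argument also sharpens the lower bound and turns it into a guarantee for the second-best policy. Like the original theorem, it does not assert that this policy is exactly optimal when more than one scan remains.

\section*{Appendix: Proof of Theorem \ref{thm}}
\begin{proof}
Let $F_t\geq S_t$ be the first-best and second-best weights of the reference process, and let
\begin{equation*}
D_t\triangleq D(\m_t)=S_t^pF_t^{1-p}\leq F_t .
\end{equation*}
Lemma~\ref{lem:pareto} below gives $\E[R_t]=1$, $\E[\max\{R_t,1\}]=1+h$ and
\begin{equation}
\label{eq:onestep}
\E[F_{t+1}\,|\,\m_t]=\xi(A_t;\m_t).
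\end{equation}
For an index $x$ other than the current first-best, of weight $u\leq S_t$, we have $s=F_t$ in \eqref{eq:xi}, and so
\begin{equation}
\label{eq:rival}
\xi(x;\m_t)=F_t+h\,u^pF_t^{1-p}\leq F_t+hD_t,
\end{equation}
with equality if and only if $u=S_t$. Finally, slot $t$ multiplies each weight by either $R_t$ or $1$, hence
\begin{equation}
\label{eq:path}
F_{t+1}\leq\max\{R_t,1\}F_t,\quad S_{t+1}\geq\min\{R_t,1\}S_t .
\end{equation}

\noindent\textbf{Upper bound:} Under any policy, \eqref{eq:path} gives
\begin{equation}
\label{eq:prod}
F_L\leq F_{k+1}\prod_{t=k+1}^{L-1}\max\{R_t,1\}.
\end{equation}
Since $F_{k+1}$ is a function of $R_k$, the factors are independent, and the right side has mean $\xi(a;\m)(1+h)^{L-k-1}$. By Lemma~\ref{lem:ref}, $q_k\leq q_k^{UB}$.

\smallskip
\noindent\textbf{Lower bound:} Since $p>1$, \eqref{eq:path} also gives
\begin{equation}
\label{eq:Dstep}
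D_{t+1}\geq\min\{R_t,1\}^p\max\{R_t,1\}^{1-p}\,D_t .
\end{equation}
The multiplier is independent of $D_t$ and has mean $g$ by Lemma~\ref{lem:pareto}, so $\E[D_t]\geq g^{t-k}D_k$. It is almost surely less than one, so $g<1$. Now scan the second-best index in every slot $t>k$. By \eqref{eq:onestep} and \eqref{eq:rival}, such a slot adds exactly $h\E[D_t]$ to $\E[F_t]$. Therefore
\begin{align}
\E[F_L]&=\xi(a;\m)+h\sum_{t=k+1}^{L-1}\E[D_t]\nonumber\\
\label{eq:sum}
&\geq\xi(a;\m)+D(\m)\,h\,\frac{g-g^{L-k}}{1-g}.
\end{align}
By Lemma~\ref{lem:ref} and \eqref{eq:D}, $q_k\geq q_k^{LB}$.

\smallskip
\noindent\textbf{Maximizer:} Both bounds depend on $a$ only through $\xi(a;\m)$, and are strictly increasing in it. Drop the subscript $k$ from $F,S,D,R$. In view of \eqref{eq:rival}, it remains to show that $\xi(x_{[1]};\m)\leq F+hD$. We always have $R\geq\nu$, and
\begin{equation}
\label{eq:amgm}
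S=F^\nu D^{1-\nu}\stackrel{(a)}{\leq}\nu F+(1{-}\nu)D\stackrel{(b)}{\leq}RF+(1{-}R)D,
\end{equation}
where (a) is the weighted AM--GM inequality and (b) holds because $(R-\nu)(F-D)\geq0$. Hence
\begin{equation}
\label{eq:leader}
\max\{RF,S\}\leq RF+\bigl(\max\{R,1\}-R\bigr)D,
\end{equation}
and taking expectations gives $\xi(x_{[1]};\m)\leq F+hD$. If $S<F$, then $D<F$ and (a) is strict, so \eqref{eq:leader} is strict on the event $R<1$, which has positive probability. Thus $x_{[2]}$ is the unique maximizer up to ties. Maximizing $q_k^{LB}\leq q_k\leq q_k^{UB}$ over $a$ gives \eqref{eq:V}.
\end{proof}

\begin{lemma}
\label{lem:pareto}
Let $R=e^{J(Y)}$, where $Y\geq0$ has density $e^{-y}$. Then $\E[R]=1$; for $u,s>0$, $\E[\max\{uR,s\}]$ equals the right side of \eqref{eq:xi}; and $\E[\min\{R,1\}^p\max\{R,1\}^{1-p}]=g$.
\end{lemma}
\begin{proof}
We have $\E[R]=\int_0^\infty\nu e^{-\nu y}\mathrm dy=1$. Since $R=\nu e^{Y/p}$, it has the Pareto law $\prob(R>r)=(\nu/r)^p$, $r\geq\nu$. If $s<\nu u$, then $\max\{uR,s\}=uR$, which has mean $u$. Otherwise the mean is
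\begin{equation*}
s+\int_s^\infty\Bigl(\frac{\nu u}{z}\Bigr)^p\mathrm dz=s+\frac{\nu^p}{p-1}\,u^ps^{1-p},
\end{equation*}
and $\nu^p/(p-1)=\nu^{p-1}(1-\nu)=h$. Integrating against the density $p\nu^pr^{-p-1}$, the last expectation is
\begin{equation*}
p\nu^p\Bigl[\int_\nu^1\frac{\mathrm dr}{r}+\int_1^\infty\frac{\mathrm dr}{r^{2p}}\Bigr]
=\nu^p\Bigl[\frac{p}{2p-1}-p\ln\nu\Bigr],
\end{equation*}
which equals $g$ because $p/(2p-1)=1/(1+\nu)$.
\end{proof}

\end{document}
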